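# Percolation Determines the Sampling Flexibility of Low-tubal-rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-tubal-rank tensors can be completed from Bernoulli samples, from t-CUR samples, and from the cross-concentrated samples (t-CCS) that lie between them. Each of these models applies a sampling profile to randomly relabeled horizontal and lateral slices. We determine which profiles permit completion. The answer is a site percolation problem on the observation graph.

For tensors with spanning number at most $\sigma$, a parameter that bounds how many random slices capture the rank, exact recovery is possible precisely when the graph percolates at a density of order $1/\sigma$. The constants are absolute, and the profile, rank and condition number are unrestricted. For local identifiability of $\mu_0$-incoherent tensors of tubal-rank $r$, the relevant density is $1/(\mu_0r)$, with constant one. When slices are drawn with replacement, a single block tensor is exactly the worst case for every profile, and we give a formula for its expected number of undetermined parameters. The results are information-theoretic.

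## 1 Introduction

Multiway data are often recorded only in part. Tensor Completion (TC) asks for the missing entries under a low-rank assumption. In the low-tubal-rank model, every frontal slice of $\mathcal T\in\mathbb C^{n_1\times n_2\times n_3}$ has rank at most $r$ after a Fourier transform along the tubes. Given the entries on a set $\Omega$, one considers

$$\min_{\widetilde{\mathcal T}}\ \|\mathcal P_\Omega(\mathcal T-\widetilde{\mathcal T})\|_{\mathrm F}^2\quad\text{subject to}\quad\text{tubal-rank}(\widetilde{\mathcal T})\le r. \tag{1}$$

Most guarantees require all entries to be equally likely to be seen. Su, You, Cai and Huang [18] argued that applications need more freedom. Their t-CCS model, which extends a matrix model from [3], concentrates the samples on randomly chosen horizontal and lateral slices. They proved recovery from $\mathcal O(\mu_0r\kappa^2N\log^2N)$ samples, where $N=(n_1+n_2)n_3$ and $\kappa$ is the condition number. They left the improvement of this bound open.

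A cross is only one possible shape. Samples might also be confined to a band, to overlapping blocks, or to the edges of a network. This paper asks how far the freedom extends: *which shapes work, once the slices are assigned to them at random?*

### 1.1 Main contributions

Join horizontal index $i$ to lateral index $j$ with the probability $p_{ij}$ that an entry of tube $(i,j)$ is observed. Then open each vertex independently with probability $q$. The graph *percolates* if the open vertices induce a connected subgraph and every vertex has an open neighbor.

(i) For every profile $(p_{ij})$, we bound the minimax probability of failing to recover the tensor, from above and below, in terms of the probability of not percolating (Theorem 1). This determines the largest spanning number that the profile supports, up to an absolute constant (Corollary 1).

(ii) We identify the worst incoherent tensor for local identifiability under every profile (Theorem 2). This gives the sharp density $1/(\mu_0r)$ (Theorem 3).

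(iii) We apply the criterion to t-CCS, to bands and to highly connected patterns. For t-CCS, the factor $\kappa^2\log^2N$ becomes $\log(2r)\log N$.

The proofs rest on one comparison. A randomly chosen slice is at least as informative, on average, as an oracle that supplies a whole basis of slices with probability $q$ and otherwise supplies nothing. We prove this for both dimension and entropy. Once every slice has been replaced by an oracle, completion becomes a connectivity problem.

### 1.2 Related work

#### 1.2.1 Completion under specific sampling models

Zhang and Aeron [21] treated Bernoulli sampling in the tubal-rank setting. A robust form of t-CCS is studied in [4]. For uniformly sampled matrices, Hariri [8] and Yan et al. [20] recently proved that nuclear norm minimization attains the lower bound of order $\mu_0rn\log n$ due to Candès and Tao [5]. Hariri [9] also found the optimal sample size over all nonadaptive designs.

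These results concern particular designs or the best design. They do not decide whether a given design works. Our extremal tensor comes from the block example of [5], which turns out to be the right obstruction for every profile.

#### 1.2.2 General patterns and percolation

Guarantees for fixed patterns have been proved under spectral assumptions on the graph [2, 15]. Such assumptions are not necessary, as the bands in Section 4 show.

Algebraic criteria [12, 16] apply to arbitrary patterns but concern generic matrices. In graph rigidity, Krivelevich, Lew and Michaeli [14] deduced generic rigidity from partitions into connected dominating sets. A generic statement follows from exhibiting one rigid configuration. Here we must handle every incoherent tensor, including highly degenerate ones.

Information-percolation inequalities [1, 17] bound information from *above* by percolation, whereas we need a bound from below. Our coordinate-by-coordinate entropy comparison follows the idea of more capable channels [13].

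## 2 Notation and preliminaries

We work over $\mathbb C$, and all our lower-bound examples are real. Put
$$n=n_1+n_2,\qquad n_0=\min\{n_1,n_2\},\qquad N=nn_3 .$$
The *Fourier slices* $\widehat T_k$ are the frontal slices of $\mathrm{fft}(\mathcal T,[\,],3)$. Their ranks form the multi-rank $\vec r=(r_k)$, and $r=\max_kr_k\ge1$ is the tubal-rank. We assume $n_0\ge2r$ throughout.

We write $A^{\mathsf T}$ for the transpose without conjugation. Entropy and mutual information, in natural units, are $\mathsf H$ and $\mathsf I$. A *$q$-random* set contains each element independently with probability $q$. In a graph, $\partial S$ is the set of neighbors of $S$.

**Definition 1 (Incoherence).** $\mathcal T$ is *$\mu_0$-incoherent* if, for every $k$, the orthogonal projections onto the column and row spaces of $\widehat T_k$ have diagonal entries at most $\mu_0r/n_1$ and $\mu_0r/n_2$, respectively.

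**Definition 2 (Spanning number).** For a subspace $V\subseteq\mathbb C^m$, let $d_l(V)$ be the smallest support size of an $l$-dimensional subspace of $V$. These are the generalized Hamming weights [19]. Set
$$s(V)=\sum_{l=1}^{\dim V}\frac m{d_l(V)} .$$
The *spanning number* $s(\mathcal T)$ is the maximum of $s(V)$ over the column and row spaces of all $\widehat T_k$.

The spanning number bounds the expected number of uniformly drawn horizontal or lateral slices needed to capture the rank of any one Fourier slice. Capturing these ranks is the condition for an exact t-CUR decomposition. Factors in general position give $s(\mathcal T)\le2r$, whatever their coherence.

For an incoherent tensor, taking the trace of a projection gives $d_l(V)\ge lm/(\mu_0r)$, as noted in [20]. Hence
$$s(\mathcal T)\le\mu_0r(1+\log r). \tag{2}$$

**Definition 3 (Defect).** Let a tensor have Fourier slices $A_kB_k^{\mathsf T}$, where $A_k$ and $B_k$ have $r_k$ columns. Let $K(A,B;\Omega)$ be the space of tuples $(\dot A_k,\dot B_k)_k$ for which the tensor with Fourier slices $\dot A_kB_k^{\mathsf T}+A_k\dot B_k^{\mathsf T}$ vanishes on $\Omega$. The *defect* is
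$$\mathrm{def}=\dim K(A,B;\Omega)-\sum_kr_k^2 .$$

If $A_k$ and $B_k$ have ranks $\alpha$ and $\beta$, the map $(\dot A_k,\dot B_k)\mapsto\dot A_kB_k^{\mathsf T}+A_k\dot B_k^{\mathsf T}$ has rank $n_1\beta+n_2\alpha-\alpha\beta$. It follows that $\mathrm{def}\ge0$. Equality holds exactly when all factors have full rank and $\mathcal P_\Omega$ is injective on the tangent space. The tensor is then *locally identifiable*. In particular, it is an isolated minimizer of (1) among tensors of its multi-rank.

**Definition 4 (Percolation).** A *profile* is a matrix $P=(p_{ij})\in[0,1]^{n_1\times n_2}$. Let $G$ be the bipartite graph containing each edge $ij$ independently with probability $p_{ij}$. Let the open sets $S\subseteq[n_1]$ and $T\subseteq[n_2]$ be $q$-random, independently of each other and of $G$.

Let $c$ be the number of components of $G[S\cup T]$, and let $u$ be the number of vertices of $G$ with no open neighbor. Define
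$$f_P(q)=1-\mathbb P(c=1,\ u=0),\qquad \Phi_t(q)=t^2(\mathbb Ec-1)+t(1-tq)\,\mathbb Eu .$$

Percolation is preserved by opening more vertices, so $f_P$ is nonincreasing. Also,
$$f_P(q)\ge(1-q)^{n_0},\qquad \Phi_t(q)\le2t^2nf_P(q). \tag{3}$$

## 3 Proposed sampling model

A *$P$-mask* is a random set $\Omega\subseteq[n_1]\times[n_2]\times[n_3]$ whose intersections with different tubes are independent and which satisfies $\mathbb P((i,j,k)\in\Omega)=p_{ij}$. Dependence within a tube is arbitrary. Thus both entrywise and tubewise sampling are allowed.

> **Procedure 1 (Sampling with profile $P$).**
> 1. Draw independent uniform permutations $\pi_1$ of $[n_1]$ and $\pi_2$ of $[n_2]$.
> 2. Set $[\mathcal X]_{i,j,k}=[\mathcal T]_{\pi_1(i),\pi_2(j),k}$.
> 3. Draw an independent $P$-mask $\Omega$.
> 4. Output $\pi_1$, $\pi_2$, $\Omega$ and $\mathcal X|_\Omega$.

A constant profile gives Bernoulli sampling. For t-CCS, take rate $p_{\mathcal R}$ on $I\times[n_2]$ and rate $p_{\mathcal C}$ on $[n_1]\times J$, and form the union of the samples. Rates equal to one give t-CUR sampling. A zero-one profile describes any fixed pattern of tubes.

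For a class $\mathbb T$ of tensors and a given law of the mask, define
$$\mathrm{Err}(\mathbb T)=\inf_{\text{decoders}}\ \sup_{\mathcal T\in\mathbb T}\ \mathbb P(\text{the decoder does not return }\mathcal T).$$
A decoder is any rule, possibly randomized, applied to the output of Procedure 1.

### 3.1 Theoretical results

Our main result concerns exact recovery. Let $\mathbb T(\vec r,\sigma)$ be the class of tensors with multi-rank $\vec r$ and spanning number at most $\sigma$.

**Theorem 1.** *For every profile $P$, every $P$-mask and every $\sigma\ge1$,*
$$\mathrm{Err}(\mathbb T(\vec r,\sigma))\le N^9f_P\Big(\frac1{100\sigma}\Big).$$
*Conversely, if $\vec r=(r,\dots,r)$ and $\sigma\ge4r$, then*
$$\mathrm{Err}(\mathbb T(\vec r,\sigma))\ge\frac{f_P(4/\sigma)-2e^{-n_0/(2\sigma)}}{2+2\sigma}.$$

A single number therefore describes what a profile can do.

**Corollary 1.** *Suppose $N\ge16$ and $f_P(1)\le1/N$. Let $q_P=\min\{q:f_P(q)\le1/N\}$.*

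*(i) If $\beta$ is a positive integer and $1\le\sigma\le1/(200(\beta+11)q_P)$, then $\mathrm{Err}(\mathbb T(\vec r,\sigma))\le N^{-\beta}$.*

*(ii) If $\vec r=(r,\dots,r)$ and $\max\{4r,4/q_P\}\le\sigma\le n_0/(4\log N)$, then $\mathrm{Err}(\mathbb T(\vec r,\sigma))\ge N^{-2}$.*

The threshold $q_P$ can be estimated by repeated connectivity tests, before any data are collected.

Theorem 1 builds on the analysis behind two sharper results about local identifiability. Suppose that $\mu_0\ge1$ and that $n_1/(\mu_0r)$ and $n_2/(\mu_0r)$ are integers. The *block tensor* has $r$ disjoint all-ones diagonal blocks of these dimensions in its first frontal slice, and zeros elsewhere. It is $\mu_0$-incoherent and has multi-rank $(r,\dots,r)$.

**Theorem 2.** *In Procedure 1, let $\pi_1,\pi_2$ be uniformly random maps, so that slices and the corresponding factor rows are drawn with replacement. For every $P$-mask and every $\mu_0$-incoherent $\mathcal T$,*
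$$\mathbb E\,\mathrm{def}\le\sum_{k=1}^{n_3}\Phi_{r_k}\Big(\frac1{\mu_0r}\Big).$$
*The block tensor attains equality for every $P$-mask.*

**Theorem 3.** *Let $0<\varepsilon\le1/2$. Under Procedure 1, every $\mu_0$-incoherent $\mathcal T$ satisfies*
$$\mathbb P(\mathrm{def}>0)\le2r^2Nf_P\Big(\frac{(1-\varepsilon)^2}{\mu_0r}\Big)+6n_3n^5e^{-\varepsilon^3n_0/(4\mu_0r)} .$$
*If $\mu_0r\ge2$, the block tensor satisfies*
$$\mathbb P(\mathrm{def}>0)\ge f_P\Big(\frac{1+\varepsilon}{\mu_0r}\Big)-2e^{-\varepsilon^2n_0/(4\mu_0r)} .$$

**Remark 1.**

(i) By (2), the upper bound of Theorem 1 covers $\mu_0$-incoherent tensors with $\sigma=\mu_0r(1+\log r)$. When the block tensor exists and $\mu_0r\ge2$, the lower bound holds for that class with $\sigma=2\mu_0r$ (Appendix C.3). Thus exact recovery of the incoherent class is characterized up to a constant for bounded rank. For growing rank, a gap of order $\log r$ remains.

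(ii) The decoder in Theorem 1 comes from a minimax argument. We do not claim that it is efficient, or that (1) has a unique global minimizer.

(iii) The upper bounds use only the invertibility of the Fourier transform. They hold for any invertible transform of the tubes. By merging the trailing modes, they also hold for the t-product of higher-order tensors.

## 4 Applications to specific sampling models

In this section $C$ denotes a sufficiently large absolute constant.

**Corollary 2 (t-CCS).** *Let $w=\min\{p_{\mathcal R}|I|,p_{\mathcal C}|J|\}$. Then $f_P(q)\le4ne^{-qw/8}$. Hence, for $\beta\ge1$, the condition $w\ge C\beta\sigma\log N$ gives $\mathrm{Err}(\mathbb T(\vec r,\sigma))\le N^{-\beta}$.*

*Proof.* We may assume that the claimed bound on $f_P$ is below one. Every vertex has an open neighbor in $I\cup J$, except with probability $ne^{-qw}$. The numbers $a,b$ of open vertices in $I,J$ are at least half their means, except with probability $2e^{-qw/8}$. The edge probability $p$ on $I\times J$ then satisfies $pa,pb\ge qw/2$.

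Every cut of this open core has a side with $x$ rows and $y$ columns, where $x/a+y/b\le1$. The number of pairs crossing it is
$$xb+ya-2xy\ge(xb+ya)/2 .$$
So the core is disconnected with probability at most $\sum_{h\ge1}(ne^{-qw/4})^h\le2ne^{-qw/4}$. Add these bounds and apply Theorem 1. ∎

For incoherent tensors, $w\ge C\mu_0r\log(2r)\log N$ therefore suffices for exact recovery. The condition in [18] requires $w$ of order $\mu_0r\kappa^2\log^2N$. For uniformly sampled incoherent matrices, the specialized results [8, 20] remain better by the factor $\log(2r)$ and are algorithmic.

**Bands.** Let $n_1=n_2$, and let $p_{ij}=p$ for $|i-j|\le b<n_1$. Apply the bound of Corollary 2 to each block $\{l,\dots,l+b\}^2$. Two consecutive blocks share an open row, except with probability $e^{-qb}$. This gives $f_P(q)\le3n^2e^{-qpb/8}$.

Thus $pb\ge C\sigma\log N$ suffices, which takes $\mathcal O(\sigma N\log N)$ samples. The spectral gap of the pattern may tend to zero.

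**Highly connected patterns.** Censor-Hillel et al. [6] proved that a $q$-random vertex set of a $k$-vertex-connected graph induces a connected subgraph with probability $1-n^{-\Omega(1)}$ once $q^2k\ge C\log n$. Every vertex then has an open neighbor, except with probability $ne^{-qk}$. For a fixed graph, taking a union of independent open sets gives $f_P(lq)\le f_P(q)^l$.

Hence, for large $n$ and $n_3\le n$, every $C\sigma^2\log n$-connected pattern has $\mathrm{Err}(\mathbb T(\vec r,\sigma))\le N^{-3}$. This order is optimal. Two large complete bipartite graphs joined by a matching of size $k$ are $k$-connected and have $f_P(q)\ge(1-q^2)^k$, so the lower bound of Theorem 1 applies.

## 5 Conclusion

For randomly relabeled slices, site percolation decides which sampling profiles permit low-tubal-rank completion. It gives the exact worst-case expected defect under resampling, the sharp density for local identifiability, and the threshold for exact recovery up to absolute constants.

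Three questions remain. The first is whether an efficient algorithm attains this threshold up to constants. The second is whether the factor $\log r$ in Remark 1(i) can be removed. The third concerns constant error probability. Our polynomial prefactors restrict Corollary 1 to polynomially small error, and so do not capture the further savings of t-CUR at constant error.

## Appendix A. Proof of Theorem 2

### A.1 Supporting lemmas for Theorem 2

All random vectors below take finitely many values. For a random vector $a$ in a $t$-dimensional space, put
$$\rho_l(a)=\min_{\operatorname{codim}H=l}\mathbb P(a\notin H),\qquad s(a)=\sum_{l=1}^t\frac1{\rho_l(a)} .$$
Call $a$ *$q$-spread* if $\rho_l(a)\ge lq$ for all $l$. This forces $tq\le1$. A sequence is $q$-spread if each term is $q$-spread conditionally on all later terms. We use three facts.

* **(F1)** A uniform row of an $m\times t$ matrix with $t$-dimensional column space $V$ has $\rho_l=d_l(V)/m$. In particular, the factor rows of a $\mu_0$-incoherent tensor are $1/(\mu_0r)$-spread.
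* **(F2)** Since $\rho_l$ is nondecreasing in $l$, the bound $s(a)\le\sigma$ makes $a$ a $1/\sigma$-spread vector.
* **(F3)** Each $\rho_l$ is concave in the law of $a$. Hence $s$ is convex in that law.

**Lemma 1.** *If $a\in\mathbb C^t$ is $q$-spread and $\mathcal A$ is a linear space of matrices with $t$ columns, then $\mathbb E\dim(\mathcal Aa)\ge q\dim\mathcal A$.*

*Proof.* Let $g(x)=\dim(\mathcal Ax)$ and $H_j=\operatorname{span}\{x:g(x)\le j\}$. Choose a basis $x_1,\dots,x_t$ greedily, so that its members with $g\le j$ span $H_j$ for every $j$. Then
$$\mathbb Eg(a)\ge\sum_{j\ge0}\mathbb P(a\notin H_j)\ge q\sum_{j\ge0}\operatorname{codim}H_j=q\sum_lg(x_l).$$
The last sum is at least $\dim\mathcal A$, because a matrix is determined by its values on a basis. ∎

**Lemma 2 (Replacing slices by oracles).** *Let $L_1,\dots,L_m$ be linear maps from a finite-dimensional space to matrices with $t$ columns. If $(a_i)$ is $q$-spread and $S\subseteq[m]$ is $q$-random, then*
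$$\mathbb E\dim\{h:L_i(h)a_i=0\ \text{for all }i\}\le\mathbb E\dim\{h:L_i(h)=0\ \text{for all }i\in S\}.$$

*Proof.* Take $S$ independent of $(a_i)$, and replace the constraints in the order $i=1,\dots,m$. At step $i$, condition on $S\cap[i-1]$ and on $a_{i+1},\dots,a_m$.

The other constraints define a fixed space $\mathcal K$. Put $\mathcal A=L_i(\mathcal K)$. The old constraint lowers the dimension by $\dim(\mathcal Aa_i)$. The new one lowers it by $\dim\mathcal A$ with probability $q$. Apply Lemma 1. ∎

The next lemma is a form of Shearer's inequality. It says that observing whole tubes is the least informative way to realize a profile.

**Lemma 3.** *Let $F$ be a supermodular function of sets of entries. Every $P$-mask satisfies $\mathbb EF(\Omega)\le\mathbb EF(G\times[n_3])$, where $G$ is as in Definition 4.*

*Proof.* Fix the mask $\omega$ outside tube $(i,j)$. For $D\subseteq[n_3]$, let $g(D)$ be the decrease in $F$ caused by adding the entries $D$ of that tube to $\omega$. Then $g$ is submodular and $g(\emptyset)=0$, so
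$$g(D)\ge\sum_{k\in D}\big(g([k])-g([k-1])\big).$$
For the random set $D$, the right side has expectation $p_{ij}g([n_3])$. Replace the tubes one at a time. ∎

We now treat a single matrix. Let $A$ and $B$ have rows $a_i,b_j\in\mathbb C^t$, and fix a graph $G$. Let $B_{(i)}$ consist of the rows of $B$ indexed by $\partial i$. Put
$$X_i=\operatorname{col}B_{(i)},\qquad \phi_i=t-\operatorname{rank}B_{(i)} .$$
For $S\subseteq[n_1]$, define
$$\mathcal C_S=\{z\in\mathbb C^{n_2}:z|_{\partial i}\in X_i\text{ for all }i\in S\},$$
$$\mathcal W_S=\{(w_i)_{i\in S}\in(\mathbb C^t)^S:(w_i-w_{i'})^{\mathsf T}b_j=0\text{ for all }j\text{ and all }i,i'\in S\cap\partial j\}.$$

Given $\dot B$, row $i$ of $\dot A$ must solve $B_{(i)}\dot a_i=-(\dot Ba_i)|_{\partial i}$. Therefore
$$\dim K(A,B;G)=\sum_i\phi_i+\dim\{\dot B:(\dot Ba_i)|_{\partial i}\in X_i\text{ for all }i\}. \tag{4}$$

The assignment $z_j=w_i^{\mathsf T}b_j$, for $i\in S\cap\partial j$, maps $\mathcal W_S$ onto the restriction of $\mathcal C_S$ to $\partial S$. Its kernel has dimension $\sum_{i\in S}\phi_i$. Therefore
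$$\dim\mathcal C_S=\dim\mathcal W_S-\sum_{i\in S}\phi_i+n_2-|\partial S| . \tag{5}$$

Let $c_S$ count the components of $G[S\cup T]$ that meet $S$. Let $u_1$ and $u_2$ count the rows and the columns with no open neighbor.

**Lemma 4.** *Let $(b_j)$ be $q$-spread and let $T$ be $q$-random. For fixed $G$ and $S$,*
$$\sum_i\mathbb E\phi_i\le t\,\mathbb Eu_1,\qquad\mathbb E\dim\mathcal W_S\le t\,\mathbb Ec_S . \tag{6}$$
*If $(a_i)$ is also $q$-spread, $G$ has profile $P$, and $A,B,G$ are independent, then*
$$\mathbb E\dim K(A,B;G)-t^2\le\Phi_t(q).$$

*Proof.* Both bounds in (6) are instances of Lemma 2. For the first, $\phi_i$ is the dimension of $\{x:x^{\mathsf T}b_j=0,\ j\in\partial i\}$, and an oracle at any $j\in\partial i$ forces $x=0$. For the second, an oracle at $j$ forces $w_i=w_{i'}$ throughout $S\cap\partial j$. This leaves one free vector per component meeting $S$.

Next, fix $B$ and $G$. Apply Lemma 2 to the last space in (4), taking $L_i(\dot B)=Q_i\dot B_{(i)}$ with $\ker Q_i=X_i$. The oracle constraints say that each of the $t$ columns of $\dot B$ lies in $\mathcal C_S$, where $S$ is $q$-random. By (5) and (6),
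$$\begin{aligned}\mathbb E\dim K&\le\sum_i\mathbb E\phi_i+t\,\mathbb E\dim\mathcal C_S\\&=(1-tq)\sum_i\mathbb E\phi_i+t\,\mathbb E\dim\mathcal W_S+t\,\mathbb Eu_2\\&\le t(1-tq)\,\mathbb Eu_1+t^2\,\mathbb Ec_S+t\,\mathbb Eu_2 .\end{aligned}$$
The components that miss $S$ are the isolated open columns. Thus $\mathbb Ec_S=\mathbb Ec-q\,\mathbb Eu_2$, which gives the claim. ∎

### A.2 The proof of Theorem 2

The function $\Omega\mapsto\dim K(A,B;\Omega)$ is a constant minus a rank function, so it is supermodular. When whole tubes are observed, the kernel splits over the Fourier slices. For fixed factors, Lemma 3 gives
$$\mathbb E_\Omega\,\mathrm{def}\le\sum_k\mathbb E_G\big(\dim K(A_k,B_k;G)-r_k^2\big). \tag{7}$$
The upper bound follows from (F1) and Lemma 4.

For the block tensor, all Fourier slices have the same factors $A,B$. After an inverse Fourier transform of the unknowns $(\dot A_k,\dot B_k)$, the kernel splits over the frontal slices. The mask of each frontal slice is distributed as $G$.

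Each factor row equals any given one of $e_1,\dots,e_r$ with probability $q=1/(\mu_0r)$, and is otherwise zero. Let $S_\alpha=\{i:a_i=e_\alpha\}$ and $T_\beta=\{j:b_j=e_\beta\}$. An edge in $S_\alpha\times T_\beta$ imposes $\dot A_{i\beta}+\dot B_{j\alpha}=0$. An edge from a zero row $i$ to $T_\beta$ imposes $\dot A_{i\beta}=0$, and symmetrically for zero columns. Consequently
$$\dim K=\sum_{\alpha,\beta}c\big(G[S_\alpha\cup T_\beta]\big)+\sum_{i:a_i=0}\sum_\beta\mathbf 1_{\{\partial i\cap T_\beta=\emptyset\}}+\sum_{j:b_j=0}\sum_\alpha\mathbf 1_{\{\partial j\cap S_\alpha=\emptyset\}}, \tag{8}$$
where $c(\cdot)$ counts components. The expectation is $r^2\,\mathbb Ec+r(1-rq)\,\mathbb Eu$, which proves equality. ∎

## Appendix B. Proof of Theorem 3

### B.1 Supporting lemmas for Theorem 3

A permuted sequence need not be spread, because any one term is determined by the others. We restore this property by discarding a few terms.

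**Lemma 5.** *Let $v$ be uniform on $v_1,\dots,v_m\in\mathbb C^t$, where $m<n$, and suppose that $v$ is $q$-spread. Let $a_i=v_{\pi(i)}$ for a uniform permutation $\pi$. Fix $D\subseteq[m]$ and $0<\varepsilon\le1/2$. Let $\xi_i$ be independent Bernoulli$(1-\varepsilon)$ variables, independent of $\pi$. There are random vectors $(\tilde a_i)_{i\in D}$ such that:*

*(a) conditionally on $\pi|_{D^{\complement}}$ and $(\tilde a_{i'})_{i'>i}$, we have $\rho_l(\tilde a_i)\ge(1-\varepsilon)^2\rho_l(v)$ for all $l$;*

*(b) $\tilde a_i=\xi_ia_i$ for all $i\in D$, except with probability $3n^5e^{-\varepsilon^3q|D|/4}$.*

*Proof.* For a proper subspace $H$, let $E_H=\{i:v_i\notin H\}$. Then $|E_H|\ge qm\operatorname{codim}H$. We first show that, for each integer $\alpha\ge1$, at most $n^{2\alpha}$ of these sets have size at most $\alpha qm$. This is Karger's contraction argument [11].

We may assume that $H$ is spanned by some of the $v_i$. Start from $\{0\}$. Repeatedly add a uniform $v_i$ from outside the current span, until the codimension is at most $\alpha$. If $|E_H|\le\alpha qm$, the final span lies in $H$ with probability at least
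$$\prod_{l=\alpha+1}^t(1-\alpha/l)\ge t^{-\alpha}.$$
Each final span lies in at most $(m+1)^\alpha$ subspaces spanned by the $v_i$. The count follows.

For $i\in D$, let $U_i=\{i'\in D:i'\le i\text{ or }\xi_{i'}=0\}$. Call $i$ *good* if
$$\frac{|\pi(U_i)\cap E_H|}{|U_i|}\ge(1-\varepsilon)\frac{|E_H|}m\quad\text{for all }H .$$
Set $\tilde a_i=\xi_ia_i$ if $i$ is good. Otherwise let $\tilde a_i$ be an independent copy of $v$.

Condition on $(\xi_{i'})_{i'>i}$, on $\pi$ outside $U_i$, and on the independent copies with index above $i$. This determines $\pi|_{D^{\complement}}$, all later $\tilde a_{i'}$, and the set $\pi(U_i)$. The value $\pi(i)$ remains uniform in that set, and $\xi_i$ remains independent. This proves (a).

Except with probability $e^{-\varepsilon|D|/8}$, all $U_i$ have size at least $\varepsilon|D|/2$. Given $\xi$, each $\pi(U_i)$ is a uniform subset of its size. By the Chernoff bound for sampling without replacement, a set $E_H$ of size in $[\alpha qm,(\alpha+1)qm)$ violates goodness with probability at most $e^{-\alpha\varepsilon^3q|D|/4}$. There are at most $n^{4\alpha}$ such sets. Summing over $\alpha\ge1$ and $i\in D$ gives (b), whenever the bound in (b) is below one. ∎

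**Lemma 6.** *Suppose that a uniform row of each factor of $\mathcal T$ is $q$-spread. After Procedure 1, set to zero the rows of all $A_k$ outside an independent $\theta$-random set $R$. For $0<\varepsilon\le1/2$, the resulting factors satisfy*
$$\mathbb P(\mathrm{def}>0)\le2r^2Nf_P\big(\theta(1-\varepsilon)^2q\big)+6n_3n^5e^{-\varepsilon^3qn_0/4}.$$

*Proof.* By (4), setting rows of $A$ to zero cannot decrease $\dim K(A,B;G)$. By symmetry, the same holds for $B$.

Apply Lemma 5 to each of the $2n_3$ factors, with $D$ the full index set. Then set the left factor rows outside $R$ to zero. For each $k$, this gives two independent $\theta(1-\varepsilon)^2q$-spread sequences.

When all the events in (b) hold, substituting these sequences can only increase the right side of (7). Each substituted term is nonnegative on the whole probability space. Markov's inequality, Lemma 4 and (3) now give the claim. ∎

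**Lemma 7.** *Let $d\ge2$ and $0<\varepsilon\le1$. Let $S,T$ be independent uniform sets of sizes $\lceil n_1/d\rceil$ and $\lceil n_2/d\rceil$. With these open sets, $G$ fails to percolate with probability at least*
$$f_P\big((1+\varepsilon)/d\big)-2e^{-\varepsilon^2n_0/(4d)} .$$

*Proof.* By the Chernoff bound, two $(1+\varepsilon)/d$-random sets have at least these sizes, except with probability $2e^{-\varepsilon^2n_0/(4d)}$. On that event, couple them to contain $S$ and $T$, and use monotonicity. ∎

### B.2 The proof of Theorem 3

The upper bound is Lemma 6 with $\theta=1$ and $q=1/(\mu_0r)$.

For the block tensor, let $G$ be the mask of the first frontal slice. If $G[S_1\cup T_1]$ is disconnected, (8) gives a positive defect. If a row $i$ has no neighbor in $T_1$, then $\dot A_{i1}$ is unconstrained, and the defect is again positive. Columns are treated symmetrically. Apply Lemma 7 with $d=\mu_0r$. ∎

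## Appendix C. Proof of Theorem 1

### C.1 Supporting lemmas for Theorem 1

The first lemma is the entropy counterpart of Lemma 1.

**Lemma 8.** *Let $X$ be a random $t$-dimensional subspace taking finitely many values, and let $z$ be a random vector in $X$. Suppose that for each $x$, the conditional law $Q_x$ of $z$ satisfies $s(Q_x)\le\sigma$ in the space $x$. Then $\mathsf I(X;z)\ge\mathsf H(X)/\sigma$.*

*Proof.* Let $Q$ be the marginal law of $z$. Draw independent vectors until their span has dimension $t$, and let $\tau$ be the number drawn.

Under $Q_x$, the final span is $x$. A span of codimension $l$ grows with probability at least $\rho_l(Q_x)$ at each draw, so $\mathbb E_x\tau\le\sigma$. Under $Q$, let $\gamma_x$ be the probability that the final span is $x$. Then $\sum_x\gamma_x\le1$.

Apply the log-sum inequality to the stopped sequences, and then Wald's identity. This gives
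$$\log(1/\gamma_x)\le\mathbb E_x\sum_{l=1}^\tau\log\frac{Q_x(z_l)}{Q(z_l)}=\mathbb E_x\tau\cdot D_{\mathrm{KL}}(Q_x\|Q)\le\sigma D_{\mathrm{KL}}(Q_x\|Q).$$
By Gibbs' inequality, $\mathsf H(X)\le\mathbb E\log(1/\gamma_X)\le\sigma\,\mathsf I(X;z)$. ∎

**Lemma 9.** *At most $2^{rN}$ tensors of multi-rank $\vec r$ have prescribed values on a set $\Omega$ and defect zero.*

*Proof.* The prescribed values give quadratic equations in at most $rN$ factor entries. By the Bézout inequality [10], the common zero set of any family of quadrics in $m$ variables has at most $2^m$ irreducible components.

The factorizations of a tensor of multi-rank $\vec r$ form an irreducible orbit of dimension $\sum_kr_k^2$. If the defect is zero, the kernel of the Jacobian has this same dimension. The closure of the orbit is therefore a component. Different tensors give different components. ∎

**Lemma 10.** *(a) $f_{P/2}(q)\le2nf_P(q/4)$.*

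*(b) If $k\ge2$ is an integer and $kq\le1$, then $f_P(kq)\le n^2(4f_P(q))^k$.*

*Proof.* (a) Failure implies that some vertex has no open neighbor, or that the number $c_T$ of open components meeting $T$ exceeds one. A vertex $v$ has no open neighbor with probability $\prod_w(1-qp_{vw}/2)\le f_P(q/4)$.

For the second event, fix $T\ne\emptyset$. Change the rows one at a time from "open with probability $q$, profile $P/2$" to "open with probability $q/4$, profile $P$". Realize $P/2$ by keeping each $P$-edge with probability $1/2$. Suppose that the $P$-neighborhood of a row meets $m\ge1$ of the components formed without it. In the first model, the row lowers $c_T$ on average by at least
$$q\,\mathbb E\big(\mathrm{Bin}(m,\tfrac12)-1\big)_+=q\big(\tfrac m2-1+2^{-m}\big)\ge\tfrac q4(m-1).$$
The right side is its average effect in the second model. Hence $\mathbb E(c_T-1)_+\le nf_P(q/4)$, by monotonicity in the column density. Add the two bounds.

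(b) For distinct vertices $v,w$, let $g(q)$ be the probability that no $v$–$w$ path has a nonempty, entirely open interior. This event does not depend on whether $v$ and $w$ are open. If it occurs and both are closed, percolation fails. So $g(q)\le4f_P(q)$.

Split a $kq$-random set uniformly into $k$ classes. Given the classes, the events that a class supplies no such path involve disjoint edges, so they are independent. The conditional probability of each is a decreasing function of its class. The class indicators are negatively associated [7], so $g(kq)\le g(q)^k$.

If all pairs have such paths, the graph percolates. A union bound finishes the proof. ∎

### C.2 The upper bound

Put $f_0=f_P(1/(100\sigma))$ and $L=rN$. We may assume $N^9f_0<1$. First let $\mathcal T$ have an arbitrary finitely supported prior on the class, and fix factors for each tensor in its support. It suffices to recover $\mathcal X$. Let $V_k$ be the row space of its $k$-th Fourier slice $\widehat X_k=A_kB_k^{\mathsf T}$.

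The plan is to use half of the rows to obtain a finite list of row spaces, and the other half to select from that list.

**Step 1: a finite list.** Choose a $1/2$-random set $R\subseteq[n_1]$. Use fair coins to divide the tubes into two groups, which splits the mask as $\Omega=\Omega^0\cup\Omega^1$. Then $\Omega^0$ is a $P/2$-mask.

Let $\mathcal X'$ be obtained by setting the left factor rows outside $R$ to zero. Let $\mathcal E$ be the event that these factors have defect zero on $\Omega^0$. Apply Lemma 6 with $\theta=\varepsilon=1/2$ and, by (F2), with $q=1/\sigma$. Lemma 10(a) and (3) give
$$\mathbb P(\mathcal E^{\complement})\le4r^2n^2n_3f_0+6n_3n^5f_0\le7n_3n^5f_0 . \tag{9}$$

On $\mathcal E$, the tensor $\mathcal X'$ has row spaces $V_k$, and its entries on $\Omega^0$ are known. Lemma 9 therefore gives a list $\Lambda$ of at most $e^L$ candidates for $(V_k)_k$. Moreover, $(V_k)_k$ and $\mathcal X|_{\Omega^0}$ determine $\mathcal X$. Indeed, the difference of two solutions has Fourier slices $\dot A_kB_k^{\mathsf T}$, so it is a tangent vector at $\mathcal X'$ that vanishes on $\Omega^0$.

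Outside $\mathcal E$, set $\Lambda=\{(V_k)_k\}$. Let $\Sigma$ consist of $R$, the coins, $\Omega^0$ and $\mathcal X|_{\Omega^0}$, together with all of $\mathcal X$ when $\mathcal E$ fails. Then:

* $\Lambda$ is a function of $\Sigma$;
* $\mathcal X$ is a function of $\Sigma$ and $(V_k)_k$;
* $\Lambda$ is also a function of $(\mathcal T,\pi_2,R,\pi_1|_R,\Omega^0)$.

**Step 2: passing to whole tubes.** Let $G$ contain each pair $ij$ of the second group independently with probability $p_{ij}$. Unconditionally, $G$ has profile $P/2$.

Given $\Sigma$, the mask $\Omega^1$ is independent of $\mathcal X$. Conditional entropy of $\mathcal X$ is a supermodular function of the set of revealed entries. Lemma 3 thus gives
$$\mathsf H(\mathcal X\mid\Sigma,\Omega^1,\mathcal X|_{\Omega^1})\le\mathsf H(\mathcal X\mid\Sigma,G,\mathcal X|_{G\times[n_3]})\le\sum_k\mathsf H(V_k\mid\Lambda,R,G,\widehat X_k|_G). \tag{10}$$

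Fix $k$ with $t=r_k>0$, and drop the index $k$. We use the notation of Appendix A. In particular, $X_i$ is the restriction of $V$ to $\partial i$.

**Step 3: oracles determine the row space.** Let $S$ be a $1/(8\sigma)$-random set of rows, independent of $B$ and $G$. Let $\mathcal D$ be the event that some $\phi_i$ is positive. We claim that
$$\mathbb P(\mathcal D\ \text{ or }\ \dim\mathcal C_S>t)\le4n^5f_0 . \tag{11}$$

Given $\mathcal T$, apply Lemma 5 to the rows of $B$ with $\varepsilon=1/2$. The coupling fails with probability at most $3n^5f_0$. Setting rows of $B$ to zero can only increase $\phi_i$ and $\dim\mathcal W_S$.

By (5), $\dim\mathcal C_S>t$ requires $\partial S\ne[n_2]$ or $\dim\mathcal W_S>t$. Also, $\dim\mathcal W_S\ge t$ whenever $S\ne\emptyset$. So (6), Markov's inequality and Lemma 10(a) bound the remaining probability by
$$(2tn+1)f_{P/2}\big(1/(8\sigma)\big)\le n^5f_0 .$$
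This proves (11).

**Step 4: decoupling the remaining rows.** Given $(\mathcal T,R)$, apply Lemma 5 to the rows of $A$, with $D=R^{\complement}$ and $\varepsilon=1/2$. Averaged over $R$, the coupling fails with probability at most
$$3n^5\Big(\frac{1+e^{-1/(32\sigma)}}2\Big)^{n_1}\le3n^5f_0 .$$
Put $z_i=B_{(i)}\tilde a_i$ for $i\notin R$. When the coupling succeeds, $z_i$ is $\xi_i$ times the observed part of row $i$.

Let $O$ consist of $(\Lambda,R,G)$, together with $V$ when $\mathcal D$ occurs. Outside an event of probability at most $\eta=7n^5f_0$, the pair $(O,z)$ is a fixed function of $(\Lambda,R,G,\widehat X|_G)$ and the independent coins $\xi$.

The indicator of that event has entropy at most $\eta\log(e/\eta)$. This is at most $\eta L$, since $f_0\ge e^{-n}$. On the event itself, $V$ still takes at most $e^L$ values given $\Lambda$. Conditioning on the indicator gives
$$\mathsf H(V\mid\Lambda,R,G,\widehat X|_G)\le\mathsf H(V\mid O,z)+2\eta L . \tag{12}$$

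**Step 5: replacing rows by oracles.** For $i\notin R$, let $Z_i$ equal $X_i$ with probability $1/(4\sigma)$ and be blank otherwise, using independent coins. Replace $z_i$ by $Z_i$ in increasing order of $i$. At step $i$, let
$$W=\big(O,(Z_{i'})_{i'<i},(z_{i'})_{i'>i}\big).$$

Both $W$ and $X_i$ are determined by $\mathcal T$, $\pi_2$, $R$, $\pi_1|_R$, $\Omega^0$, $G$, the earlier oracle coins and the later vectors $\tilde a_{i'}$. Given all of these, Lemma 5(a) gives $s(\tilde a_i)\le4\sigma$.

Outside $\mathcal D$, the map $B_{(i)}:\mathbb C^t\to X_i$ is an isomorphism. By (F3), the law of $z_i$ given only $(W,X_i)$ therefore satisfies $s\le4\sigma$. On $\mathcal D$, the variable $W$ already contains $V$. Applying Lemma 8 for each value of $W$ yields
$$\mathsf I(V;z_i\mid W)\ge\mathsf I(X_i;z_i\mid W)\ge\frac{\mathsf H(X_i\mid W)}{4\sigma}=\mathsf I(V;Z_i\mid W).$$
No replacement decreases the conditional entropy of $V$, so $\mathsf H(V\mid O,z)\le\mathsf H(V\mid O,Z)$.

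The set $S$ of nonblank oracles is $1/(8\sigma)$-random and independent of $B$ and $G$. The pair $(O,Z)$ determines $\mathcal C_S$, which contains $V$. It therefore determines $V$ whenever $\dim\mathcal C_S=t$. By (11),
$$\mathsf H(V\mid O,Z)\le4Ln^5f_0 .$$

**Step 6: a single decoder.** By (12), each term on the right of (10) is at most $18Ln^5f_0$. The error probability of the maximum a posteriori rule is at most the conditional entropy. Removing the extra information supplied outside $\mathcal E$ costs at most (9). The Bayes error is therefore at most
$$\delta=20rn^6n_3^2f_0$$
for every finitely supported prior.

For any finite subclass, the minimax theorem gives a randomized decoder with error at most $\delta$ on each member. Replace it by the rule that returns the output of probability above $1/2$, when there is one. This gives a deterministic decoder with error at most $2\delta$.

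Encode a decoder by zero-one variables indexed by pairs (tensor, observation). Require that no two tensors be assigned the same observation, and that each tensor be decoded with probability at least $1-2\delta$. Each requirement involves finitely many variables, since a tensor has finitely many possible observations. Every finite collection of requirements can be met. By Tychonoff's theorem, all can be met at once. Finally, $2\delta\le N^9f_0$ because $n\ge4r$. ∎

### C.3 The lower bound

Put $d=\sigma/2$. Let $g$ and $h$ have independent uniform signs on fixed supports of sizes $\lceil n_1/d\rceil$ and $\lceil n_2/d\rceil$. Fix generic real matrices $A_0,B_0$ with $r-1$ columns. Let $\mathcal T$ have first frontal slice $A_0B_0^{\mathsf T}+gh^{\mathsf T}$ and all other frontal slices zero.

We first check that $\mathcal T$ belongs to the class. Any $r-1$ rows of $A_0$ are independent. Any $r\times r$ submatrix of $[A_0,g]$ with nonzero last column is invertible. So a vector in the column space of $[A_0,g]$ is either a multiple of $g$ or has at most $r-1$ zeros. That space therefore has spanning number at most
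$$\max\{d,2\}+2(r-1)\le\sigma .$$
The same holds for the row space.

Let $S,T$ be the supports of $g,h$ after relabeling, and let $G$ be the mask of the first frontal slice. Suppose that $G[S\cup T]$ is disconnected. Reversing the signs on one component changes the tensor and preserves all observations. Hence every decoder has average error at least $\gamma/2$, where $\gamma$ is the probability of disconnection.

If some row has no neighbor in $T$, choose the first such row. It belongs to $S$ with conditional probability at least $1/d$, and then $G[S\cup T]$ is disconnected. Columns are treated in the same way. Thus percolation fails with probability at most $(1+2d)\gamma$. Lemma 7 with $\varepsilon=1$ gives the stated bound. ∎

For Remark 1(i), take $d=\mu_0r$ and replace the first block of the block tensor by $gh^{\mathsf T}$. Incoherence is preserved, and the last two paragraphs apply unchanged.

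### C.4 The proof of Corollary 1

For (i), take $k=2\beta+22$, so that $kq_P\le1/(100\sigma)$. Since $4/N\le N^{-1/2}$, Lemma 10(b) gives
$$f_P\big(1/(100\sigma)\big)\le N^{2-k/2}=N^{-\beta-9}.$$
Apply the upper bound of Theorem 1.

For (ii), continuity gives $f_P(q_P)=1/N$, so $f_P(4/\sigma)\ge1/N$. The hypotheses also give $2e^{-n_0/(2\sigma)}\le1/(2N)$ and $2+2\sigma\le N/2$. Apply the lower bound of Theorem 1. ∎
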